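# On the Sample Complexity for Nonoverlapping Softplus Networks: Beyond $n\log^2 n$, and a Barrier for Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a nonoverlapping neural network no node feeds more than one other node. With threshold gates, the class of these networks on $n$ inputs has Vapnik-Chervonenkis dimension $\Theta(n\log n)$. We study continuous, strictly increasing activation functions that, for large arguments $y$, differ from a line of positive slope by an analytic function of $e^{-\kappa y}$ with a simple zero at the origin. Examples are the softplus function $\ln(1+e^y)$ and the leaky sigmoid $\alpha y+1/(1+e^{-y})$ with $\alpha>0$. For these gates, with unrestricted depth and real weights, we prove the lower bound $\Omega(n\log^2 n\,(\log\log n)^{1/4})$. It holds for a single architecture on binary inputs. We also show that an upper bound $O(n\log^C n)$, for any constant $C$, would imply that the $m\times m$ permanent requires arithmetic circuits of size $2^{m^{\Omega(1)}}$ over the reals. Both results follow from a theorem that converts small oscillating formulas into nonoverlapping networks of large VC dimension. The factor $(\log\log n)^{1/4}$ relies on Frijio's recent counterexample to the $\tau$-conjecture for Newton polygons. The standard bounded sigmoid is not covered.

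**Keywords:** Neural networks, read-once formulas, softplus gates, product units, Vapnik-Chervonenkis dimension, real $\tau$-conjecture, permanent

## 1 Introduction

The number of examples needed to learn a class of functions is governed by its Vapnik-Chervonenkis (VC) dimension (Blumer et al., 1989). One way to keep this number small for a neural network is to restrict its connectivity. Nonoverlapping networks take this to the extreme: their architecture is a tree, so every input and every intermediate result is used only once. If the activation function is increasing, the output is moreover a monotone function of each intermediate result. One may hope that such networks are hardly richer than trees of threshold gates, and that this is easy to prove. In this paper we refute the first hope for some common smooth gates, and we identify an obstacle to the second.

The class of nonoverlapping threshold networks on $n$ inputs has VC dimension $O(n\log n)$ by (Hancock et al., 1994). (Schmitt, 1999) proved a matching lower bound. For sigmoidal gates he obtained the bounds $\Omega(n\log n)$ and $O(n^4)$, the latter from the work of (Karpinski and Macintyre, 1997). That argument applies to every Pfaffian activation function, including the softplus function (Dugas et al., 2001) and sigmoids with an added linear term (LeCun et al., 1998). Schmitt asked for a reduction of the gap and for results on other frequently used gates. He also showed that linear gates add nothing to a nonoverlapping network, and concluded that a better lower bound would need a new technique.

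The known techniques for analog networks store many bits in a weight and extract them in stages (Koiran and Sontag, 1997; Bartlett et al., 1998; Bartlett et al., 2019). Each stage uses the stored number twice, once to find its leading bits and once to remove them. A tree cannot do this. One can instead build oscillations into the activation function itself (Sontag, 1992), but this says nothing about the gates that are used in practice.

A second line of research concerns the number of real roots of functions given by small formulas. The real $\tau$-conjecture of (Koiran, 2011) asserted that a sum of products of sparse polynomials has only polynomially many real roots. This conjecture and its analogue for Newton polygons (Koiran et al., 2015) were proposed because they imply lower bounds for the permanent. (Frijio, 2026) has recently disproved both, and gives references to related constructions. The formulas in question read their variable many times and depend on massive cancellation. At first sight they have little to do with networks that are monotone and read-once.

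In this article we connect the two subjects. After the definitions in Section 2, we show in Section 3 how to shatter large sets using chains of gates that differ only in their thresholds. If the differences between such chains can distinguish $k$ bits, then a tree on $n$ inputs shatters $\Omega(kn\log n)$ points, provided that $n$ exceeds a polynomial in $k$ and the length of the chains. The reason is that reading $k$ bits from a pair of numbers does not use them up. Two adjustable numbers remain, and they are used again at the next level of the tree. In Section 4 we show that the difference between two chains of softplus gates can simulate an arithmetic formula in exponential functions. The same holds for a class of gates that we call admissible, which includes the leaky sigmoid. Section 5 derives the lower bound
$$\Omega\bigl(n\log^2 n\,(\log\log n)^{1/4}\bigr)$$
for all admissible gates and transfers it to product units. In Section 6 we prove that an upper bound $O(n\log^C n)$ for any one admissible gate implies a lower bound $2^{m^{\Omega(1)}}$ for the permanent over the reals. Even the upper bound $n\cdot 2^{o(\sqrt{\log n})}$ would separate Valiant's classes VP and VNP over the reals.

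The networks we construct are deep, and we place no bound on the size or precision of their weights. We do not determine the exact order of the VC dimension. The simulation does not apply to the standard sigmoid $1/(1+e^{-y})$, so that Schmitt's question about that gate is not settled here.

Several ideas in the proofs have earlier sources. Multiplication by means of commutators is due to (Barrington, 1989) and (Ben-Or and Cleve, 1992); a version with an infinitesimal parameter appears in (Bringmann et al., 2018). Lie brackets have been used for interpolation by deep networks in (Cuchiero et al., 2020). Our gates have no inverses, so we compare two positive words in place of forming a commutator. This is in the spirit of the semigroup identities for nilpotent groups (Neumann and Taylor, 1963). The reduction to the permanent in Section 6 follows the pattern of (Koiran, 2011), (Tavenas, 2014) and (Koiran et al., 2015).

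## 2 Basic Definitions

A *nonoverlapping network on $n$ inputs* is a rooted tree with $n$ leaves, the *input nodes*, whose edges are directed towards the root. All other nodes are *computation nodes*. We require each of them to have in-degree at least two, so that the network has $O(n)$ nodes and weights. A computation node that receives $x_1,\dots,x_r$ forms the sum $y=w_1x_1+\dots+w_rx_r+b$ with real weights $w_i$ and a real *bias* $b$, the negative of its threshold. A *$\sigma$-gate* outputs $\sigma(y)$, and a *linear gate* outputs $y$.

The function $\sigma:\mathbb R\to\mathbb R$ is always continuous and strictly increasing. In a *$\sigma$-network* all computation nodes are $\sigma$-gates. Such a network classifies an input as 1 if the root outputs at least $\sigma(0)$, and as 0 otherwise. It *shatters* a set if every classification of the set is obtained for some choice of weights and biases. We denote by $V_\sigma(n)$ the largest cardinality of a subset of $\{0,1\}^n$ that is shattered by a single nonoverlapping $\sigma$-network on $n$ inputs. The VC dimension of the class of all these networks, on binary or on real inputs, is at least $V_\sigma(n)$.

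We call $\sigma$ *admissible* if there are constants $\alpha,\kappa>0$ and $\beta$, and a function $\rho$ that is real analytic near 0 with $\rho(0)=0$ and $\rho'(0)\ne0$, such that
$$\sigma(y)=\alpha y+\beta+\rho(e^{-\kappa y})\qquad\text{for all sufficiently large }y. \tag{1}$$
The *softplus* function $\ln(1+e^y)=y+\ln(1+e^{-y})$ is admissible. So are the *leaky sigmoids* $\alpha y+1/(1+e^{-y})$ and $\alpha y+\tanh y$, however small $\alpha>0$ may be. Rescaling the argument of $\sigma$ does not change $V_\sigma$, so we assume $\kappa=1$.

A *chain of length $L$* is a function of one real variable given in the form
$$x\mapsto a_{L+1}\,\sigma_L\bigl(a_L\,\sigma_{L-1}(\cdots\sigma_1(a_1x+b_1)\cdots)+b_L\bigr)+b_{L+1},$$
where each $\sigma_l$ is $\sigma$ or the identity. Chains are *parallel* if they have the same $\sigma_l$ and $a_l$, and thus differ only in their biases $b_l$.

Let $k\geq1$. Continuous functions $f_0,f_1,\dots,f_k$ on $[-1,1]$ form a *$k$-decoder* if for every $\xi\in\{-1,1\}^k$ there is a closed interval $I_\xi\subseteq[-1,1]$ such that

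- $\xi_if_i>0$ on $I_\xi$ for $i=1,\dots,k$, and
- $f_0$ takes both a positive and a negative value on $I_\xi$.

By compactness, this property survives sufficiently small uniform perturbations. It also survives the multiplication of each $f_i$ by a positive constant.

An *exponential sum* is a finite sum of terms $ce^{ax}$ with $a,c\in\mathbb R$. For positive integers $t_0,t_1,\dots$ we define classes of exponential sums. The class $\mathcal F(t_0)$ consists of the sums with at most $t_0$ terms. The class $\mathcal F(t_0,\dots,t_j)$ consists of the sums of at most $t_j$ products $fg$ with $f,g\in\mathcal F(t_0,\dots,t_{j-1})$. By induction, each class contains all single terms, and is closed under multiplication by $ce^{ax}$ and under substitutions $x\mapsto\lambda x+\mu$. The *cost* of $f$ is the least value of
$$t_0t_1\cdots t_h\cdot2^{7h^2}$$
such that $f\in\mathcal F(t_0,\dots,t_h)$. It is a formula size with a surcharge for the number of levels of multiplication.

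We write $\log$ for the logarithm to base 2.

## 3 Lower Bounds on the VC Dimension from Parallel Chains

In this section $\sigma$ need not be admissible. We build a binary tree in which every subtree can be made to output prescribed real numbers on certain inputs. When two subtrees are joined, each pair of these numbers yields $k$ freely chosen bits and two new numbers that can again be prescribed.

**Theorem 1** *Let $\varphi,\varphi_0,\dots,\varphi_k$ be parallel chains of length $L$. Assume that $\varphi$ is strictly increasing and that $\varphi_0-\varphi,\dots,\varphi_k-\varphi$ form a $k$-decoder. Put $S=(L+1)(k+1)$. Then for each $j\ge0$ there is a nonoverlapping $\sigma$-network on $(2^{j+1}-1)S$ inputs that shatters a set of $j2^{j-1}kS$ binary vectors.*

**Proof.** Subtracting $\varphi(0)$ from all chains, we may assume that $\varphi(0)=0$. Choose $0<\eta\le1$ so small that for all $\xi\in\{-1,1\}^k$
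$$\xi_i(\varphi_i-\varphi)>\eta\ \text{ on }I_\xi\quad(1\le i\le k),\qquad(\varphi_0-\varphi)(I_\xi)\supseteq[-2\eta,2\eta]. \tag{2}$$
The second condition can be met by the intermediate value theorem. Let $R=1+\max_{|x|\le1}|\varphi(x)|$, and put
$$n_j=(2^{j+1}-1)S,\qquad d_j=2^jS,\qquad m_j=j2^{j-1}kS.$$

We first construct nonoverlapping networks $N_j$ on $n_j$ inputs that consist of $\sigma$-gates and linear gates and have a linear gate at the root. Along with $N_j$ we construct binary input vectors $p_1,\dots,p_{d_j}$, the *probes*, and $z_1,\dots,z_{m_j}$, the *examples*, with the following property.

$(*)$ For all $\tau\in[-1,1]^{d_j}$ and $\zeta\in\{-1,1\}^{m_j}$ there are parameters such that $N_j(\mathbf 0)=0$, $N_j(p_l)=\tau_l$ for all $l\le d_j$, and $\zeta_lN_j(z_l)>0$ for all $l\le m_j$.

The network $N_0$ is a linear gate with $S$ inputs and bias 0. Its probes are the unit vectors, and it has no examples. Taking $\tau$ as the weight vector gives $(*)$.

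To construct $N_{j+1}$, take two disjoint copies $A$ and $B$ of $N_j$. Feed the output of $A$ into a path of $L+1$ nodes that computes $\varphi$, the last node being linear. Attach to each node of the path $k+1$ new input nodes, numbered $0,\dots,k$. The weight of new input $i$ is the bias of that node in $\varphi_i$ minus its bias in $\varphi$. There are $S$ new inputs in all. If they are all 0, the path computes $\varphi$. Let $y_i\in\{0,1\}^S$ assign 1 to new input $i$ of every node, and 0 to the others. Under $y_i$ the path computes $\varphi_i$.

Finally, add a linear root that combines the end of the path with the output of $B$ in such a way that
$$N_{j+1}(x,\mathbf 0,x')=\frac{\varphi(A(x))-R\,B(x')}{\eta},\qquad N_{j+1}(x,y_i,x')=\frac{\varphi_i(A(x))-R\,B(x')}{\eta}.$$
This network is nonoverlapping and has $2n_j+S=n_{j+1}$ inputs. Its $2d_j=d_{j+1}$ probes are
$$(p_l,\mathbf 0,p_l),\quad(p_l,y_0,p_l)\qquad(l\le d_j).$$
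Its $2m_j+kd_j=m_{j+1}$ examples are
$$(z_l,\mathbf 0,\mathbf 0),\quad(\mathbf 0,\mathbf 0,z_l)\qquad(l\le m_j)$$
and
$$(p_l,y_i,p_l)\qquad(l\le d_j,\ 1\le i\le k).$$

We verify $(*)$. For $l\le d_j$, let $\tau_l$ and $\tau_l'$ be the values prescribed on $(p_l,\mathbf 0,p_l)$ and $(p_l,y_0,p_l)$. Let $\xi(l)\in\{-1,1\}^k$ list the signs prescribed on the examples $(p_l,y_i,p_l)$. By (2) there is $u_l\in I_{\xi(l)}$ with
$$(\varphi_0-\varphi)(u_l)=\eta(\tau_l'-\tau_l).$$
Put $v_l=(\varphi(u_l)-\eta\tau_l)/R$. Both $u_l$ and $v_l$ lie in $[-1,1]$. By induction we can choose the parameters of $A$ and $B$ such that

- $A(\mathbf 0)=B(\mathbf 0)=0$,
- $A(p_l)=u_l$ and $B(p_l)=v_l$ for all $l\le d_j$,
- $A(z_l)$ has the sign prescribed on $(z_l,\mathbf 0,\mathbf 0)$, and $-B(z_l)$ has the sign prescribed on $(\mathbf 0,\mathbf 0,z_l)$, for all $l\le m_j$.

Then $N_{j+1}(\mathbf 0)=0$. Since $\varphi$ is strictly increasing and $\varphi(0)=0$, the examples containing some $z_l$ receive the prescribed signs. Furthermore,
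$$N_{j+1}(p_l,\mathbf 0,p_l)=\tau_l,\qquad N_{j+1}(p_l,y_i,p_l)=\tau_l+\frac{(\varphi_i-\varphi)(u_l)}{\eta}.$$
For $i=0$ the last expression equals $\tau_l'$. For $i\ge1$ it has the sign $\xi(l)_i$, by (2) and $|\tau_l|\le1$. This proves $(*)$. In particular, the examples are pairwise distinct.

It remains to remove the linear gates, which we do as in (Schmitt, 1999, Theorem 8). A hidden linear gate has a unique successor, and we substitute its weighted sum into that of the successor. This preserves the function and the tree structure, and it lowers no in-degree. The resulting tree does not depend on the values of the parameters. The root is replaced by a $\sigma$-gate with the same weighted sum. By $(*)$, the network obtained shatters the examples. $\square$

**Corollary 2** *Under the assumptions of Theorem 1, $V_\sigma(n)\ge\frac1{16}kn\log n$ for all $n\ge16S^2$.*

**Proof.** Take the largest $j$ with $2^{j+1}S\le n$, and attach the surplus inputs to the root with weight 0. Then $2^{j-1}S>n/8$ and $j>\log(n/(4S))\ge\frac12\log n$. $\square$

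## 4 Simulating Formulas by Parallel Chains

Let $\sigma$ now be admissible. We show that every decoder of small cost gives rise to short chains as required in Theorem 1. All gates will operate far out on the asymptote (1), where they are almost linear.

Let $\varepsilon$ be a small parameter. For a real *frequency* $a$ and an *amplitude* $c>0$ we define the *letter*
$$g_{a,c}(x)=x-\frac{\rho(c\varepsilon e^{ax})}{\alpha a}\quad(a\ne0),\qquad g_{0,c}(x)=x+c\varepsilon.$$
It is analytic in $(x,\varepsilon)$ in a neighborhood of $\mathbb R\times\{0\}$, and
$$g_{a,c}(x)=x+\varepsilon c\gamma_ae^{ax}+O(\varepsilon^2) \tag{3}$$
with a constant $\gamma_a\ne0$. If $a\ne0$, $x$ lies in a fixed bounded interval, and $\varepsilon>0$ is small enough, then (1) gives
$$g_{a,c}(x)=-\frac{\sigma\bigl(-ax-\ln(c\varepsilon)\bigr)+\alpha\ln(c\varepsilon)-\beta}{\alpha a}. \tag{4}$$
The right-hand side of (4) is a chain of length one that is strictly increasing on all of $\mathbb R$. The amplitude enters only its biases.

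A *word* is a finite sequence of letters $g_1,\dots,g_\ell$. It computes the function $g_\ell\circ\dots\circ g_1$. Its *shape* is its sequence of frequencies.

It is convenient to calculate with operators. Write $\partial=d/dx$, and let $\mathcal D$ be the ring of linear differential operators whose coefficients are exponential sums. By Taylor's formula, the substitution $f\mapsto f\circ g$ for a letter $g$ corresponds to the formal power series
$$\sum_{l\ge0}\frac{(g(x)-x)^l}{l!}\,\partial^l\ \in\ \mathcal D[[\varepsilon]].$$
The operator of a word is the product of the operators of its letters, from left to right. We use the same symbol for a word and its operator, so that concatenation is multiplication. Applying the operator to the identity function $x$ gives the Taylor series in $\varepsilon$ of the function computed by the word. For operators, $O(\varepsilon^\nu)$ denotes a multiple of $\varepsilon^\nu$ in $\mathcal D[[\varepsilon]]$. Every word is $1+O(\varepsilon)$ and hence invertible in this ring. Its inverse need not be a word.

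We say that an exponential sum $f$ is *$(\nu,\ell)$-realizable*, where $\nu\ge1$, if there are two words $U_0,U_1$ of the same shape and of length at most $\ell$ with
$$U_1-U_0=\varepsilon^\nu f\partial+O(\varepsilon^{\nu+1}).$$

To compensate for the missing inverses we use the classical counting argument for the Prouhet-Tarry-Escott problem (Hardy and Wright, 1979, Chapter 21).

**Lemma 3** *For each integer $\nu\ge1$ there are $T\le32\nu^3$ and binary sequences $(u_0,\dots,u_{T-1})$ and $(v_0,\dots,v_{T-1})$ with $u_0=1$ and $v_0=0$ such that*
$$\sum_ju_j\,p(j)=\sum_jv_j\,p(j)$$
*for every polynomial $p$ of degree at most $\nu$.*

**Proof.** Start with $T=32\nu^3$. For a binary sequence $u$, each of the sums $\sum_ju_jj^l$ with $0\le l\le\nu$ is an integer between 0 and $T^{\nu+1}$. Hence the vector of these sums takes at most $(2T)^{(\nu+1)^2}$ values. Since
$$(\nu+1)^2\log(2T)\le4\nu^2(6+3\log\nu)<T,$$
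two distinct sequences have the same vector. Delete their longest common prefix and shift the index. The equations remain valid because the space of polynomials of degree at most $\nu$ is invariant under shifts. The first entries now differ, and we name the sequences accordingly. $\square$

We write $[f,g]=fg'-f'g$.

**Lemma 4**

*(a) Every term $\lambda e^{ax}$ is $(1,1)$-realizable.*

*(b) If $f$ is $(\nu,\ell)$-realizable and $g$ is $(\nu,\ell')$-realizable, then $f+g$ is $(\nu,\ell+\ell')$-realizable.*

*(c) If $f$ and $g$ are $(\nu,\ell)$-realizable, then $[f,g]$ is $(2\nu,64\nu^3\ell)$-realizable.*

**Proof.** For (a), choose $c_0,c_1>0$ with $(c_1-c_0)\gamma_a=\lambda$ and apply (3) to the letters $g_{a,c_0}$ and $g_{a,c_1}$.

Let $U_0,U_1$ realize $f$, and let $Z_0,Z_1$ realize $g$. Then $U_0Z_0$ and $U_1Z_1$ realize $f+g$, which proves (b).

For (c), take $T,u,v$ from Lemma 3 and form the word
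$$W_u=(U_{u_0}Z_1)(U_{u_1}Z_0)(U_{u_2}Z_0)\cdots(U_{u_{T-1}}Z_0).$$
Note that $Z_1$ occurs only in the first block. Define $W_v$ in the same way. The two words have the same shape, and their length is at most $2T\ell\le64\nu^3\ell$.

Put $F=f\partial$, $G=g\partial$, $P=U_0Z_0$, and
$$A=U_1U_0^{-1}-1,\qquad B=Z_0^{-1}Z_1-1,\qquad A_j=P^jAP^{-j},\qquad B_1=PBP^{-1}.$$
Since all words are $1+O(\varepsilon)$, we have
$$A_j=\varepsilon^\nu F+O(\varepsilon^{\nu+1}),\qquad B_1=\varepsilon^\nu G+O(\varepsilon^{\nu+1}).$$
The first block of $W_u$ equals $(1+u_0A)P(1+B)$, and block $j\ge1$ equals $(1+u_jA)P$. Moving all factors $P$ to the right gives
$$W_uP^{-T}=(1+u_0A_0)(1+B_1)(1+u_1A_1)\cdots(1+u_{T-1}A_{T-1}).$$
We expand this product. Terms with three or more factors other than 1 are $O(\varepsilon^{3\nu})$, and $3\nu\ge2\nu+1$. With $|u|=\sum_ju_j$ we obtain
$$W_uP^{-T}=1+B_1+\sum_ju_jA_j+\varepsilon^{2\nu}\left(\binom{|u|}2F^2+u_0FG+(|u|-u_0)GF\right)+O(\varepsilon^{2\nu+1}). \tag{5}$$

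The linear map $\Delta(X)=PXP^{-1}-X$ raises the order in $\varepsilon$ by at least one. Therefore
$$A_j=(\mathrm{id}+\Delta)^j(A)=\sum_{l=0}^{\nu}\binom jl\Delta^l(A)+O(\varepsilon^{2\nu+1}).$$
Each $\binom jl$ in this sum is a polynomial in $j$ of degree at most $\nu$. By Lemma 3, the sums $\sum_ju_jA_j$ and $\sum_jv_jA_j$ agree up to $O(\varepsilon^{2\nu+1})$, and $|u|=|v|$. Subtract from (5) the same equation for $v$, and multiply by $P^T=1+O(\varepsilon)$. As $u_0=1$ and $v_0=0$, we get
$$W_u-W_v=\varepsilon^{2\nu}(FG-GF)+O(\varepsilon^{2\nu+1}).$$
Finally, $FG-GF=[f,g]\,\partial$. $\square$

**Lemma 5** *An exponential sum of cost at most $s$ is $(\nu,s)$-realizable for some $\nu$.*

**Proof.** We show by induction that all members of $\mathcal F(t_0,\dots,t_j)$ are $(2^j,\ell_j)$-realizable, where
$$\ell_0=t_0,\qquad\ell_j=2^{3j+4}\,t_j\,\ell_{j-1}.$$
For $j=0$ this follows from Lemma 4(a) and (b). Let $f,g\in\mathcal F(t_0,\dots,t_{j-1})$. Since $[e^{-x}f,e^xg]=[f,g]+2fg$, we have
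$$fg=\bigl[\tfrac12e^{-x}f,\ e^xg\bigr]+\bigl[-\tfrac12f,\ g\bigr].$$
All four entries of the brackets belong to $\mathcal F(t_0,\dots,t_{j-1})$. By Lemma 4(c) and (b), the product $fg$ is realizable with order $2^j$ and length at most
$$2\cdot64\cdot8^{j-1}\ell_{j-1}=2^{3j+4}\ell_{j-1}.$$
Adding at most $t_j$ such products completes the induction. The lemma follows from $\sum_{j=1}^h(3j+4)\le7h^2$. $\square$

We can now state the transfer from formulas to networks.

**Theorem 6** *Let $\sigma$ be admissible. If there is a $k$-decoder that consists of exponential sums of cost at most $s$, then*
$$V_\sigma(n)\ge\tfrac1{16}\,k\,n\log n\qquad\text{for all }n\ge64(k+1)^4s^2.$$

**Proof.** Let $f_0,\dots,f_k$ be the decoder. By Lemma 5, each $f_i$ is realized with some order $\nu_i$ by words $U_0^{(i)},U_1^{(i)}$ of length at most $s$. Let
$$W=U_0^{(0)}U_0^{(1)}\cdots U_0^{(k)},$$
and obtain $W_i$ from $W$ by replacing $U_0^{(i)}$ with $U_1^{(i)}$. All these words have the same shape and a length $L\le(k+1)s$. They satisfy
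$$W_i-W=\varepsilon^{\nu_i}f_i\partial+O(\varepsilon^{\nu_i+1}).$$

Let $\varphi$ and $\varphi_i$ be the functions computed by $W$ and $W_i$. They are analytic in $(x,\varepsilon)$ near $[-1,1]\times\{0\}$. Hence
$$\varepsilon^{-\nu_i}(\varphi_i-\varphi)\longrightarrow f_i\qquad\text{uniformly on }[-1,1]\text{ as }\varepsilon\to0.$$
Fix $\varepsilon>0$ so small that three conditions hold: the differences $\varphi_i-\varphi$ form a $k$-decoder, all intermediate values for $x\in[-1,1]$ lie in $[-2,2]$, and (4) is valid on $[-2,2]$ for all letters of nonzero frequency that occur.

Replace these letters by the right-hand sides of (4), and compute the letters of frequency 0 by linear gates. This changes nothing on $[-1,1]$. It turns $\varphi,\varphi_0,\dots,\varphi_k$ into strictly increasing chains of length $L$, which are parallel because the words have the same shape. We have $(L+1)(k+1)\le2(k+1)^2s$, so Corollary 2 applies. $\square$

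## 5 The Lower Bound for Nonoverlapping Softplus and Leaky Sigmoidal Networks

All our decoders come from one family of functions. For $K\ge2$ put $M=K2^K$ and
$$\vartheta_K(x)=\sum_{a=0}^{2^K-1}(-1)^ae^{-Ma^2}e^{ax}.$$

**Proposition 7** *Let $\sigma$ be admissible. If $\vartheta_K$ has cost at most $s$, then*
$$V_\sigma(n)\ge\tfrac1{16}(K-1)\,n\log n\qquad\text{for all }n\ge64K^4s^2.$$

**Proof.** By Theorem 6 it suffices to obtain a $(K-1)$-decoder from $\vartheta_K$ by affine substitutions, since these do not increase the cost. Let
$$\psi(y)=\vartheta_K\bigl(2M(y-\tfrac12)\bigr)=e^{M(y-1/2)^2}\sum_{a=0}^{2^K-1}(-1)^ae^{-M(y-1/2-a)^2}.$$
Suppose that $y\in[0,2^K]$ has distance at least $\delta=2^{-K}$ from the integers. Then $|y-\frac12-a|$ is at most $\frac12-\delta$ for $a=\lfloor y\rfloor$, and at least $\frac12+\delta$ for every other $a$. In absolute value, every other term is therefore at most $e^{-2M\delta}=e^{-2K}$ times the term with $a=\lfloor y\rfloor$. Since $2^Ke^{-2K}<1$, the sign of $\psi(y)$ is $(-1)^{\lfloor y\rfloor}$.

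Put $k=K-1$ and $f_i(y)=\psi(2^{-i}y)$ for $i=0,\dots,k$. For an integer $J$ with $0\le J<2^k$ consider the interval $[2J+\frac12,\,2J+\frac32]$. The function $f_0$ is positive at its left end and negative at its right end. Every $y$ in the interval has distance at least $\frac12$ from the even integers. For $1\le i\le k$, the number $2^{-i}y$ thus has distance at least $2^{-i-1}\ge\delta$ from the integers, and its integer part is $\lfloor J/2^{i-1}\rfloor$. So the signs of $f_1,\dots,f_k$ are constant on the interval and spell out the binary digits of $J$. The substitution $y=2^k(x+1)$ yields a $k$-decoder on $[-1,1]$. $\square$

Writing out all terms shows that $\vartheta_K$ has cost at most $2^K$. Thus $K$ can be taken proportional to $\log n$ without any further tool. To go beyond this we use the following result. It is Theorem 1.1 of (Frijio, 2026), together with the bound on $r$ that is fixed at the beginning of its proof in Section 5 of that paper.

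**Proposition 8** (Frijio, 2026) *For every sufficiently large $K$ there are integers $H\ge0$ and $p,r,t\ge1$, and polynomials $Q_{ij}\in\mathbb Q[X,Y]$ with at most $t$ monomials each, such that*
$$Y^H\sum_{a=0}^{2^K-1}(-1)^aX^aY^{a^2}=\sum_{i=1}^p\prod_{j=1}^rQ_{ij}(X,Y),$$
*where $\log(prt)=O(K/(\log K)^{1/4})$ and $r\le\log K$.*

**Theorem 9** *For every admissible $\sigma$, the class of nonoverlapping $\sigma$-networks on $n$ inputs, with unrestricted depth and real parameters, has VC dimension*
$$\Omega\bigl(n\log^2n\,(\log\log n)^{1/4}\bigr).$$
*The bound is attained by a single architecture on binary inputs. In particular, it holds for softplus gates and for leaky sigmoidal gates.*

**Proof.** Substitute $X=e^x$ and $Y=e^{-M}$ in Proposition 8, and absorb the constant $Y^{-H}$ into one factor of each product. This writes $\vartheta_K$ as a sum of $p$ products of $r$ members of $\mathcal F(t)$. Arrange each product as a balanced binary tree, padding with factors 1. It follows that
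$$\vartheta_K\in\mathcal F(t,1,\dots,1,p)$$
with $h=\lceil\log r\rceil+1=O(\log\log K)$ levels of multiplication. Hence there is a constant $c_1>0$ such that, for all large $K$, the cost of $\vartheta_K$ is at most
$$pt\,2^{7h^2}\le2^{c_1K/(\log K)^{1/4}}.$$

Given $n$, choose
$$K=\left\lfloor\frac{\log n\,(\log\log n)^{1/4}}{4c_1}\right\rfloor.$$
For large $n$ we have $K\ge\log n$. The cost is then at most $s=n^{1/4}$, and $64K^4s^2\le n$. Proposition 7 gives the claimed bound for $V_\sigma(n)$. $\square$

A *product unit* (Durbin and Rumelhart, 1989) computes $x_1^{w_1}\cdots x_r^{w_r}$ from positive arguments, with real exponents as parameters. Networks of such units can reproduce softplus networks exactly. In the following statement we allow linear gates of in-degree one.

**Corollary 10** *There are nonoverlapping networks on $n$ inputs that consist of $O(n)$ product units and linear gates, have a thresholded output, and shatter $\Omega(n\log^2n\,(\log\log n)^{1/4})$ points of $\{1,e\}^n$.*

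**Proof.** In a softplus network, replace the value $z$ of every node by $e^z$. For the softplus function $\sigma$ we have
$$\exp\sigma(w_1x_1+\dots+w_rx_r+b)=1+e^b\,(e^{x_1})^{w_1}\cdots(e^{x_r})^{w_r}.$$
So each gate becomes a product unit followed by a linear gate. Binary inputs become inputs from $\{1,e\}$, and the output is compared with $e^{\sigma(0)}=2$. Apply Theorem 9. $\square$

## 6 Upper Bounds and the Complexity of the Permanent

Theorem 9 leaves open that the VC dimension is $n$ times a power of $\log n$. We show that a proof of this would solve a central problem of algebraic complexity theory.

Let $C(m)$ be the least number of operations in an arithmetic circuit over $\mathbb R$, with fan-in two and arbitrary real constants, that computes the permanent of an $m\times m$ matrix of variables. The statement $\mathrm{VP}\ne\mathrm{VNP}$ over $\mathbb R$ says that $C(m)$ is not polynomially bounded. We use two classical results; see also (Bürgisser, 2000).

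The first is the completeness of the permanent (Valiant, 1979). Let $g_K(z,u)$ be real polynomials with formulas of size polynomial in $K$, where $u=(u_0,\dots,u_{K-1})$. Then there is a constant $b\ge1$ such that for $K\ge2$ and $m\ge K^b$ the sum $\sum_{u\in\{0,1\}^K}g_K(z,u)$ is the permanent of an $m\times m$ matrix whose entries are variables from $z$ and real constants.

The second is depth reduction (Valiant et al., 1983). Suppose that a polynomial of degree at most $K$ in $K$ variables has a circuit of size $s\geq K$. Then it has a circuit of size $s^{O(1)}$ that consists of linear combinations and of multiplications with two arguments, and has $O(\log K)$ multiplications on every path.

**Theorem 11** *Let $\sigma$ be admissible.*

*(a) If $V_\sigma(n)=O(n\log^cn)$ for some constant $c$, then there is $\delta>0$ such that $C(m)\ge2^{m^\delta}$ for all sufficiently large $m$.*

*(b) If $V_\sigma(n)\le n\cdot2^{o(\sqrt{\log n})}$, then $\mathrm{VP}\ne\mathrm{VNP}$ over $\mathbb R$.*

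*In particular, these conclusions follow from the same upper bounds on the VC dimension of the class of nonoverlapping $\sigma$-networks with unrestricted depth and real parameters.*

**Proof.** Consider the polynomial
$$E_K=\sum_{u\in\{0,1\}^K}\ \prod_{i=0}^{K-1}(1-u_i+u_iX_i)\prod_{i,j=0}^{K-1}(1-u_iu_j+u_iu_jY_{ij}).$$
Its summand has a formula of size $O(K^2)$. Let $b$ be the constant given by Valiant's theorem. For large $m$ put $K=\lfloor m^{1/b}\rfloor$. Then $E_K$ has a circuit of size at most $C(m)$. Note that $C(m)\ge m\ge K$, because the permanent depends on all of its $m^2$ variables.

Substitute the constants $Y_{ij}=\exp(-M2^{i+j})$, where $M=K2^K$ as before. This leaves a polynomial of degree at most $K$ in $X_0,\dots,X_{K-1}$. By depth reduction it has a circuit of size $C(m)^{O(1)}$ with at most $h=O(\log K)$ multiplications on every path. Now substitute
$$X_0=-e^x,\qquad X_i=e^{2^ix}\quad(i\ge1).$$
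For $a=\sum_iu_i2^i$ we have $a^2=\sum_{i,j}u_iu_j2^{i+j}$ and $(-1)^a=(-1)^{u_0}$. Hence the circuit computes $\vartheta_K(x)$.

Let $t=C(m)^{O(1)}$ be the number of multiplication nodes plus $K+1$. Consider a node with at most $j$ multiplications on every path ending in it. Its value is a linear combination of at most $t$ functions, namely of 1, the $X_i$, and the values of multiplication nodes with the same property. By induction on $j$, it belongs to the class $\mathcal F(t,\dots,t)$ with $j+1$ entries. Here a single term is regarded, if necessary, as its product with 1. Thus $\vartheta_K$ has cost at most $s=t^{h+1}2^{7h^2}$.

Put $n=64K^4s^2$. This number tends to infinity with $m$. By the bounds on $t$ and $h$ and by Proposition 7,
$$\log n=O\bigl(\log K\cdot\log C(m)\bigr),\qquad\frac{V_\sigma(n)}{n}\ge\frac{K-1}{16}. \tag{6}$$

Under the hypothesis of (a), where we may assume $c\ge1$, it follows from (6) that
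$$K=O\bigl((\log K\cdot\log C(m))^c\bigr).$$
Hence $\log C(m)=\Omega(K^{1/c}/\log K)$, and (a) holds for every positive $\delta<1/(bc)$.

For (b), suppose that $C(m)$ is polynomially bounded. Then (6) gives $\log n=O(\log^2K)$. So there is a constant $c_2>0$ such that $V_\sigma(n)\ge n\cdot2^{c_2\sqrt{\log n}}$ for infinitely many $n$. This contradicts the hypothesis. $\square$

## 7 Conclusions

Forbidding the reuse of intermediate results is a natural way to limit the capacity of a neural network. For softplus gates and leaky sigmoidal gates we have seen that it does not prevent the simulation of arithmetic formulas. Two increasing chains that differ only in their thresholds can carry such a formula in their difference, and a tree can draw on this difference at logarithmically many levels. With unrestricted depth and weights, this gives the lower bound $\Omega(n\log^2n\,(\log\log n)^{1/4})$, against the value $\Theta(n\log n)$ for threshold gates.

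A wide gap to the upper bound $O(n^4)$ for these two gates remains, and both of its ends are now linked to arithmetic complexity. By Proposition 7, any asymptotic reduction in the logarithm of the cost of $\vartheta_K$ raises the lower bound. By Theorem 11, lowering the upper bound to $n\cdot2^{o(\sqrt{\log n})}$ would separate VP from VNP. This barrier does not concern bounds such as $O(n^2)$ or $O(n^3)$, which seem the natural next aim. It also remains open whether the standard sigmoid permits a similar simulation. Our proof uses the positive slope of the asymptote in (1) to carry the argument through the chain while exponential corrections are added to it, and a bounded activation function has no such asymptote.

## References

Barrington, D. A. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38:150–164.

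Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20(63):1–17.

Bartlett, P. L., Maiorov, V., and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10:2159–2173.

Ben-Or, M. and Cleve, R. (1992). Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21:54–58.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the Association for Computing Machinery*, 36:929–965.

Bringmann, K., Ikenmeyer, C., and Zuiddam, J. (2018). On algebraic branching programs of small width. *Journal of the ACM*, 65(5), Article 32.

Bürgisser, P. (2000). *Completeness and Reduction in Algebraic Complexity Theory*. Springer, Berlin.

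Cuchiero, C., Larsson, M., and Teichmann, J. (2020). Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM Journal on Mathematics of Data Science*, 2:901–919.

Dugas, C., Bengio, Y., Bélisle, F., Nadeau, C., and Garcia, R. (2001). Incorporating second-order functional knowledge for better option pricing. In *Advances in Neural Information Processing Systems 13*. MIT Press, Cambridge, MA.

Durbin, R. and Rumelhart, D. E. (1989). Product units: A computationally powerful and biologically plausible extension to backpropagation networks. *Neural Computation*, 1:133–142.

Frijio, D. (2026). A disproof of the τ-conjecture for Newton polygons. Preprint, arXiv:2612.49731.

Hancock, T. R., Golea, M., and Marchand, M. (1994). Learning nonoverlapping Perceptron networks from examples and membership queries. *Machine Learning*, 16:161–183.

Hardy, G. H. and Wright, E. M. (1979). *An Introduction to the Theory of Numbers*. Fifth edition. Oxford University Press, Oxford.

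Karpinski, M. and Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences*, 54:169–176.

Koiran, P. (2011). Shallow circuits with high-powered inputs. In *Proceedings of Innovations in Computer Science*, pages 309–320. Tsinghua University Press, Beijing.

Koiran, P., Portier, N., Tavenas, S., and Thomassé, S. (2015). A τ-conjecture for Newton polygons. *Foundations of Computational Mathematics*, 15:185–197.

Koiran, P. and Sontag, E. D. (1997). Neural networks with quadratic VC dimension. *Journal of Computer and System Sciences*, 54:190–198.

LeCun, Y., Bottou, L., Orr, G. B., and Müller, K.-R. (1998). Efficient BackProp. In *Neural Networks: Tricks of the Trade*, pages 9–50. Springer, Berlin.

Neumann, B. H. and Taylor, T. (1963). Subsemigroups of nilpotent groups. *Proceedings of the Royal Society of London A*, 274:1–4.

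Schmitt, M. (1999). On the sample complexity for nonoverlapping neural networks. *Machine Learning*, 37:131–141.

Sontag, E. D. (1992). Feedforward nets for interpolation and classification. *Journal of Computer and System Sciences*, 45:20–48.

Tavenas, S. (2014). *Bornes inférieures et supérieures dans les circuits arithmétiques*. PhD thesis, École Normale Supérieure de Lyon.

Valiant, L. G. (1979). Completeness classes in algebra. In *Proceedings of the 11th Annual ACM Symposium on Theory of Computing*, pages 249–261.

Valiant, L. G., Skyum, S., Berkowitz, S., and Rackoff, C. (1983). Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing*, 12:641–644.
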